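# Antisymmetrized two-layer networks need exponential width for a single Slater determinant

Claude

*Autonomous unpublished manuscript*

**Abstract.** An explicitly antisymmetrized two-layer neural network can be evaluated in polynomial time when its sign problem is under control. This suggests a generic fermionic Ansatz free of the curse of dimensionality. We prove that the Ansatz has a limitation which no choice of weights or activation functions removes. Unless its width or its energy is exponential in the number $n$ of particles, its particle density is nearly flat below the length scale of the Gaussian envelope. For trapped electrons in any smooth non-constant periodic potential, every network of subexponential width therefore has an energy error proportional to $n$ and an exponentially small overlap with the ground state. This holds with screened interactions, and also without interactions, where the ground state is one Slater determinant. A matching construction shows that the required width is $e^{\Theta(n)}$. For determinants of localized orbitals we determine the width up to a factor $e^{O(n)}$ and find that it can exceed $n!$.

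**Keywords:** Fermions, neural quantum states, width lower bounds, Pauli principle.

## 1 Introduction

The wave function of a system of electrons changes sign when two electrons are exchanged. The simplest functions with this property are Slater determinants. They describe non-interacting ground states exactly, and through the Hartree–Fock method they set the baseline that any more elaborate Ansatz is expected to meet.

A generic alternative is to antisymmetrize a neural network by summing over all permutations [3]. Abrahamsen and Lin [1] showed that for a randomly initialized two-layer network with a rough activation function, cancellations in this sum cost only a polynomial factor. They also showed that the sum can be approximated in polynomial time by plane-wave Slater determinants. They suggested that such networks might approximate a class of antisymmetric functions without the curse of dimensionality, and they asked what happens for trained and for deeper networks.

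In this paper we show that any such class must exclude the ground states of electrons in a crystal, even when the electrons do not interact. The conversion of networks into determinants thus has no efficient converse. Our bounds hold for all weights and all activation functions, so they apply after any training procedure. They would remain valid if the sign problem were overcome by exact arithmetic.

This generality is also the main difficulty. It is not enough to show that each neuron has small overlap with the target, because large output coefficients can cancel and leave a function that resembles none of the neurons. We use a rank bound, which is insensitive to the coefficients. After a weak beam splitter, $k$ particles of a network state have entropy at most about $k\log n$. We prove a form of the Pauli principle which says that this is essentially the least possible entropy, and that a state which attains it has a smooth density.

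### 1.1 Related work

Antisymmetric Barron functions were approximated by sums of determinants in [2]. Zweig and Bruna [4] used a matrix rank argument to exhibit a Slater–Jastrow function that needs exponentially many determinants. Wang, Hu and Liu [5] bounded the number of tensor products in an antisymmetric function from below. These results do not address approximating a single determinant by an Ansatz with built-in antisymmetry, and we know of no earlier superpolynomial width bound for that problem.

For ordinary two-layer networks, Eldan and Shamir [6] proved exponential lower bounds with unrestricted weights. Closest to our method are the recent lower bounds on coherent state rank and Gaussian rank [7, 8, 9]. In particular, Wei, Wu, Liu and Liu [9] couple the state to a vacuum, impose a degree cutoff, and compare a Schmidt rank with an entropy. Our proof starts from the same device. However, one antisymmetrized neuron already contains $n!$ ridge functions, so a bound $e^{cn}$ on the number of terms says nothing about its width. To detect a weak periodic potential we must account for this factorial with an arbitrarily small loss per particle.

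Several other ingredients have precedents. We combine the entropy chain rule with averaging over blocks as in quantum de Finetti theorems [12]. Bounding $Y^*Y$ by an anticommutator is a standard tool for fermionic density matrices; see [13], and [14] for entropy bounds at fixed $k$. Theorem 3.3 is a fermionic relative of the Donoho–Stark uncertainty principle [11] and of frequency-independent bounds on sparse exponential sums [10]. Our upper bound uses Maurey sampling as in [2].

## 2 Problem setting

We fix the dimension $d\ge1$. Let $\rho$ be the standard Gaussian density on $\mathbb R^d$ and let $\rho_n=\rho^{\otimes n}$. As in [1], put
$$\mathcal Af(x)=\frac1{\sqrt{n!}}\sum_{\pi\in S_n}(-1)^\pi f(x_{\pi(1)},\dots,x_{\pi(n)}).$$
Then $\mathcal A/\sqrt{n!}$ is the orthogonal projection onto antisymmetric functions. Hadamard's inequality gives
$$\|\mathcal A(\phi_1\otimes\cdots\otimes\phi_n)\|^2=\det(\langle\phi_i,\phi_j\rangle)\le\prod_i\|\phi_i\|^2.\tag{2.1}$$
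Norms of wave functions are taken in $L^2$ of Lebesgue measure. For operators, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the trace and Hilbert–Schmidt norms.

**Definition 2.1.** The class $\mathcal C_{m,s}$ consists of the wave functions
$$\psi=\sqrt{\rho_n}\,\mathcal Af,\qquad f(x)=\sum_{q=1}^m\tau_q(W_qx),\tag{2.2}$$
where $W_q\in\mathbb R^{s\times nd}$ and $\tau_q:\mathbb R^s\to\mathbb C$ are arbitrary subject to $\tau_q(W_q\,\cdot)\in L^2(\rho_n)$. We write $\mathcal C_m=\mathcal C_{m,1}$. For an envelope of width $L$ we write $\mathcal C_m(L)=\{\psi(\cdot/L):\psi\in\mathcal C_m\}$.

The choice $\tau_q(y)=a_q\tau(y+b_q)$ gives the networks of width $m$ studied in [1]. In $\mathcal C_m$ each neuron may have its own activation function. The class $\mathcal C_{1,s}$ contains the feedforward networks of any depth whose first hidden layer has $s$ neurons.

For normalized $\psi$, let $p_\psi$ be the probability density of $x_1$ under $|\psi|^2$. We measure the regularity of $\psi$ by
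$$\mathcal E(\psi)=\|\nabla\psi\|^2+\||x|\psi\|^2.$$
We call a probability density on $\mathbb R^d$ *$\epsilon$-smooth* if it has the form $\mu*\mathcal N(0,\epsilon^2I)$ for a probability measure $\mu$.

## 3 Main results

**Theorem 3.1** (The density of a network has no microscopic structure). *Let $0<\epsilon<1$ and let $\psi\in\mathcal C_{m,s}$ be normalized. If*
$$\log m+s\log\big(2+\mathcal E(\psi)/\epsilon^2\big)\le\epsilon^{4d+8}n,\tag{3.1}$$
*then $p_\psi$ is within $L^1$-distance $C_d\epsilon$ of an $\epsilon$-smooth density.*

The scale $\epsilon$ can be held fixed as $n\to\infty$, whereas $n$ atoms under the envelope have spacing of order $n^{-1/d}$. Some dependence on the envelope is necessary: the single neuron $e^{w\cdot x}$ produces Gaussian orbitals of the envelope's width at arbitrary positions.

We apply the theorem to a crystal, now in units where the lattice spacing is one. Fix $g\ge0$ and a smooth, real, non-constant, $\mathbb Z^d$-periodic potential $U$ of mean zero. On antisymmetric functions, define by quadratic forms
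$$H_0=\sum_{i=1}^n\big(-\Delta_i+n^{-2/d}|x_i|^2\big)+g\sum_{i<j}\frac{e^{-|x_i-x_j|}}{|x_i-x_j|},\qquad H=H_0+\sum_{i=1}^nU(x_i).$$
The trap is scaled so that the system has diameter of order $n^{1/d}$. Both operators have compact resolvent. Let $E_n^0$ and $E_n$ be their lowest eigenvalues.

**Theorem 3.2** (Lower bound, crystals require exponential width). *There are $c,L_0>0$, depending only on $d,g,U$, such that the following holds for all large $n$. Let $m\le e^{cn}$ and $L_0\le L\le e^{cn}$. Then every normalized $\psi\in\mathcal C_m(L)$ and every normalized ground state $\Psi$ of $H$ satisfy*
$$\langle\psi,H\psi\rangle\ge E_n+cn,\qquad|\langle\Psi,\psi\rangle|\le e^{-cn}.$$

The potential may be arbitrarily weak. When $g=0$, we can take $\Psi$ to be a Slater determinant. The proof shows that the true ground state gains an extensive amount of energy from the lattice, while a network gains almost none.

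For confined states a shorter argument gives explicit constants. We return to the standard envelope.

**Theorem 3.3** (Lower bound, uncertainty principle). *Let $\Omega\subset\mathbb R^d$ have finite measure, and let $\Psi$ be normalized, antisymmetric and zero outside $\Omega^n$. If a normalized $\psi\in\mathcal C_m$ satisfies $|\langle\Psi,\psi\rangle|\ge1/2$, then*
$$m\ge\frac1{272\,\mathcal E(\Psi)}\left(\frac{(2\pi)^{d/2}}{|\Omega|}\right)^n.$$

Both lower bounds are matched by one construction.

**Theorem 3.4** (Upper bound). *Let $\Psi$ be normalized and antisymmetric, with $\||x|\Psi\|^2\le nX^2$ and $\|\nabla\Psi\|^2\le nP^2$ for some $X,P\ge1$. Let $0<\eta<1$ and $K=\lceil n(X^2+P^2)/\eta^2\rceil$. Then $\Psi$ is within distance $4\eta$ of an antisymmetrized two-layer $\tanh$ network of width at most*
$$(K+1)^2\left\lceil\frac{(8eXP/\eta^2)^{nd}}{\eta^2\,n!}\right\rceil.$$
*The output coefficients are complex in general, and can be taken real if $\Psi$ is real.*

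**Corollary 3.5** (Tight width bounds). *Let $m_*$ be the least width at which a normalized network has overlap at least $1/2$ with the target. The following hold as $n\to\infty$, both for arbitrary activations and for $\tanh$.*

1. *For a ground state of $H$ and the envelope width $L=n^{1/d}$, we have $\log m_*=\Theta(n)$.*
2. *Let $n^{1/d}$ be an integer, let $1/n\le\delta\le1$, and fix a normalized $\chi\in C_c^\infty((0,1)^d)$. For the standard envelope and the Slater determinant with orbitals*
$$\phi_j(x)=(n/\delta^d)^{1/2}\,\chi\big((n^{1/d}x-j)/\delta\big),\qquad j\in\{0,\dots,n^{1/d}-1\}^d,$$
*we have $\log m_*=dn\log(1/\delta)+\Theta(n)$. In particular $m_*>n!$ when $\delta=n^{-1/d}$.*

**Remark 3.6.** For $L_0\le L\le n$, the energy bound of Theorem 3.2 also holds in the rescaled class $\mathcal C_{m,s}$ with $s\le cn/\log n$. So additional layers do not help unless the first layer has $\Omega(n/\log n)$ neurons. This is optimal for the class up to the logarithm, since $\mathcal C_{1,nd}$ contains every antisymmetric wave function.

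## 4 Reduction to polynomial activations

We call (2.2) a *polynomial network of size $M$* if each $\tau_q$ is a polynomial of degree at most $K$ and $m\binom{K+s}{s}\le M$.

Let $P_K$ be the orthogonal projection onto $\sqrt{\rho_n}$ times the polynomials of degree at most $K$.

**Lemma 4.1.** *If $\psi\in\mathcal C_{m,s}$, then $P_K\psi$ is a polynomial network of size $m(K+1)^s$. Moreover, every wave function $\Psi$ satisfies*
$$\|\Psi-P_K\Psi\|^2\le\mathcal E(\Psi)/(K+1).\tag{4.1}$$

*Proof.* The projection $P_K$ commutes with orthogonal changes of coordinates, and hence with $\mathcal A$. Choose orthonormal coordinates whose first members span the row space of $W_q$. The Hermite expansion of $\tau_q(W_qx)$ involves only these coordinates, so its truncation is a polynomial of degree at most $K$ in $W_qx$. Also $\binom{K+s}s\le(K+1)^s$.

For (4.1), note that $-\Delta+|x|^2/4-nd/2$ has eigenvalue $k$ on Hermite functions of degree $k$, and that its quadratic form is at most $\mathcal E$. ∎

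## 5 Low rank induced by a beam splitter

Let $V=L^2(\mathbb R^d)$, $0<\epsilon<1$ and $\alpha=\sqrt{1-\epsilon^2}$. The beam splitter $J:V\to V\otimes V$ is
$$(J\phi)(u,v)=\phi(\alpha u+\epsilon v)\sqrt{\rho(\alpha v-\epsilon u)}.$$
It is an isometry, because $J\phi$ is a rotation of $\phi\otimes\sqrt\rho$. Rotation invariance of the Gaussian gives
$$J(\sqrt\rho\,F)(u,v)=\sqrt{\rho(u)\rho(v)}\,F(\alpha u+\epsilon v).\tag{5.1}$$
Discarding $v$ defines the channel $\mathcal L(\Gamma)=\operatorname{tr}_v(J\Gamma J^*)$, whose adjoint is $\mathcal L^*(T)=J^*(T\otimes1)J$.

Given a normalized antisymmetric wave function, let $\Gamma_l$ be its $l$-particle reduced density operator, normalized to trace one, and set
$$\sigma_l=\mathcal L^{\otimes l}(\Gamma_l).$$

**Lemma 5.1.** *For a polynomial network of size $M$ on $n$ particles,*
$$\operatorname{rank}\sigma_l\le M\frac{n!}{(n-l)!}\le Mn^l.$$
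*The same bound holds for $l\le n-j$ after the positions of $j$ particles are fixed and the resulting nonzero function is normalized.*

*Proof.* Apply $J$ to the first $l$ particles, and regard the result as a function of $u=(u_1,\dots,u_l)$ with all other variables fixed. Write $W_qx=\sum_iW_{q,i}x_i$. By (5.1), the term indexed by $(q,\pi)$ is $\sqrt{\rho_l(u)}$ times a polynomial of degree at most $K$ in
$$\sum_{i\le l}W_{q,\pi^{-1}(i)}u_i\in\mathbb R^s.$$
There are at most $m\,n!/(n-l)!$ such linear maps, and each contributes at most $\binom{K+s}s$ dimensions. The resulting space does not depend on the fixed variables, so it contains the range of $\sigma_l$. ∎

The *density* of a trace class operator $\Gamma$ on $V$ is the function $p\in L^1$ satisfying $\operatorname{tr}(\Gamma h)=\int ph$ for all bounded multiplication operators $h$. Its $L^1$-norm is at most $\|\Gamma\|_1$.

**Lemma 5.2.** *If $T\ge0$ has finite rank, then $\operatorname{tr}\mathcal L^*(T)=\alpha^{-2d}\operatorname{tr}T$, and the density of $\mathcal L^*(T)$ is this number times an $\epsilon$-smooth density.*

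*Proof.* By linearity we may take $T=|\chi\rangle\langle\chi|$ with $\|\chi\|=1$. Then $\mathcal L^*(T)=AA^*$, where
$$(A\xi)(x)=J^*(\chi\otimes\xi)(x)=\int\sqrt{\rho(y)}\,\chi(\alpha x-\epsilon y)\,\xi(\epsilon x+\alpha y)\,dy.$$
Integrating the squared modulus of the kernel of $A$ shows that $AA^*$ has density
$$\alpha^{-d}\int\rho(y)\,|\chi(\alpha x-\epsilon y)|^2\,dy.$$
This is $\alpha^{-2d}$ times the density of $(X+\epsilon Y)/\alpha$, for independent $X\sim|\chi|^2$ and $Y\sim\rho$. The latter density is $\epsilon$-smooth because $\epsilon/\alpha\ge\epsilon$. ∎

We will also use the coherent states
$$|z\rangle=\sqrt{\rho(x)}\,\exp\big(z\cdot x-\tfrac12z\cdot z-\tfrac12|z|^2\big),\qquad z\in\mathbb C^d.$$
Let $dz$ be Lebesgue measure divided by $\pi$ for each complex coordinate. The standard identities are
$$\int|z\rangle\langle z|\,dz=1,\qquad|\langle z|z'\rangle|^2=e^{-|z-z'|^2},\qquad J|z\rangle=|\alpha z\rangle\otimes|\epsilon z\rangle.\tag{5.2}$$

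## 6 A Pauli inequality with side information

The Pauli principle says that $N\Gamma_1\le1$ for $N$ fermions. We need a version for tests which also act on other particles of the same system. Such a test need not obey the Pauli bound. We show that it nearly does once it is pulled back through the beam splitter and averaged over many disjoint groups of particles.

Consider a normalized antisymmetric function of $N+rl$ particles. Divide these into $N$ *free* particles and $r$ *blocks* of $l$ particles. Apply $J$ to every particle in every block, and call the result $\Phi$. It is still antisymmetric in the free particles.

Let $B=V^{\otimes l}$ be the space of the $u$-variables of one block. Their state is $\sigma=\sigma_l$, which we assume has finite rank:
$$\sigma=\sum_i\lambda_i|i\rangle\langle i|,\qquad\lambda_i>0.$$
If $l=0$, then $B=\mathbb C$ and $\sigma=1$. Put $\omega=\sigma_{l+1}$, a state on $V\otimes B$.

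A *test* is an operator $Z=\sum_{ij}Z_{ij}\otimes|i\rangle\langle j|$ on $V\otimes B$ with each $Z_{ij}$ of finite rank. Define
$$\tilde Z=\sum_{ij}\mathcal L^*(Z_{ij})\otimes|i\rangle\langle j|,\qquad\beta(Z)=\sum_{ij}\lambda_j\|Z_{ij}\|_2^2,\qquad\kappa(Z)=\sum_{ij}\sqrt{\lambda_i\lambda_j}\,\|Z_{ij}\|_2^2.$$
A subscript $t$ means that the factor $B$ is block $t$. When $\tilde Z_t$ is applied to $\Phi$, the factor $V$ is the first free particle. Thus
$$\langle\Phi,\tilde Z_t\Phi\rangle=\operatorname{tr}(\omega Z).\tag{6.1}$$
For any vector $\Phi'$, let $\gamma[\Phi']$ be the reduced operator of the first free particle. Its trace is $\|\Phi'\|^2$, and $\gamma[\Phi]=\Gamma_1$.

**Proposition 6.1.** *Let $\nu=\epsilon^{-2d}\alpha^{-4d}$.*

1. *Every test satisfies $N|\operatorname{tr}(\omega Z)|^2\le\nu\beta(Z)$.*
2. *Let $Z$ be a Hermitian test and let $\Phi'=\frac1r\sum_t\tilde Z_t\Phi$. There are operators $T,R\ge0$ on $V$, with $T$ of finite rank, such that*
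$$N\gamma[\Phi']\le\mathcal L^*(T)+R,\qquad\operatorname{tr}T\le\kappa(Z)+\frac{\beta(Z)}r,\qquad\operatorname{tr}R\le\frac{2\nu\beta(Z)}r.$$

The large factor $\nu$ appears in part 2 only together with $1/r$. To bound $\operatorname{tr}T$ we use the following standard interpolation estimate.

**Lemma 6.2.** *If $X$ is an operator on the range of $\sigma$ and $t\ne t'$, then*
$$|\langle\Phi,X_t^*X_{t'}\Phi\rangle|\le\|\sigma^{1/4}X\sigma^{1/4}\|_2^2.$$

*Proof.* The function
$$h(\zeta)=\big\langle\Phi,(\sigma^{-\zeta}X^*\sigma^\zeta)_t\,(\sigma^\zeta X\sigma^{-\zeta})_{t'}\,\Phi\big\rangle$$
is entire and bounded on vertical strips. For any operator $A$ on one block, $\|A_t\Phi\|=\|A\sigma^{1/2}\|_2$. Cauchy–Schwarz therefore bounds $|h|$ by $\|\sigma^{1/4}X\sigma^{1/4}\|_2^2$ on the line $\operatorname{Re}\zeta=1/4$. The two factors commute, and exchanging them gives the same bound on $\operatorname{Re}\zeta=-1/4$. The three lines theorem then bounds $|h(0)|$. ∎

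### 6.1 Proof of Proposition 6.1

Let $\mathsf a(\phi)$ be the annihilation operator on the Fock space of the free particles. On $N$ particles it acts as $\sqrt N\langle\phi|$ in the first variable. It satisfies
$$\|\mathsf a(\phi)\|=\|\phi\|,\qquad\{\mathsf a(\phi),\mathsf a(\phi')^*\}=\langle\phi,\phi'\rangle,$$
and it commutes with operators on the blocks, which are separate tensor factors. Define
$$Y_t(\phi)=\sum_{ij}\mathsf a\big(\mathcal L^*(Z_{ij})^*\phi\big)\otimes|i\rangle\langle j|_t,\qquad\text{so that}\qquad Y_t(\phi)\Phi=\sqrt N\,\langle\phi|\tilde Z_t\Phi.$$

*A bound from locality.* Write $Z(z,z')=\langle z|Z|z'\rangle$, an operator on $B$. By (5.2),
$$Y_t(z)=\int\langle\epsilon z|\epsilon z'\rangle\;\mathsf a(z')\otimes Z(\alpha z,\alpha z')_t\,dz'.$$
The integral converges absolutely. We have $\|\mathsf a(z')\|=1$ and $\int|\langle\epsilon z|\epsilon z'\rangle|^2dz'=\epsilon^{-2d}$, so Cauchy–Schwarz gives
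$$\|Y_t(z)\Phi\|^2\le\epsilon^{-2d}\int\|Z(\alpha z,\alpha z')\sigma^{1/2}\|_2^2\,dz'.$$
Integrate over $z$ and rescale both variables. The same argument applies to the adjoint, and we obtain
$$\int\|Y_t(z)\Phi\|^2dz\le\nu\beta(Z),\qquad\int\|Y_t(z)^*\Phi\|^2dz\le\nu\beta(Z^*).\tag{6.2}$$
The first integral equals $N\|\tilde Z_t\Phi\|^2$. With (6.1), this proves part 1.

*Averaging over blocks.* Now let $Z$ be Hermitian. For $t\ne t'$ the block operators commute, so the anticommutation relation gives
$$\{Y_t(\phi)^*,Y_{t'}(\phi)\}=\langle\phi|\tilde Z_{t'}\tilde Z_t|\phi\rangle.\tag{6.3}$$
The right side is an operator on the blocks alone. Put $\bar Y=\frac1r\sum_tY_t(\phi)$, and define $R\ge0$ by
$$\langle\phi,R\phi\rangle=\frac1{r^2}\sum_t\big(\|Y_t(\phi)\Phi\|^2+\|Y_t(\phi)^*\Phi\|^2\big).$$
By (5.2) and (6.2), $\operatorname{tr}R\le2\nu\beta(Z)/r$.

Use $\bar Y^*\bar Y\le\{\bar Y^*,\bar Y\}$, apply (6.3) to the terms with $t\ne t'$, and add the nonnegative terms $r^{-2}\langle\phi|\tilde Z_t^2|\phi\rangle$. This gives
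$$N\langle\phi,\gamma[\Phi']\phi\rangle=\|\bar Y\Phi\|^2\le\Big\langle\Phi,\ \langle\phi|\Big(\frac1r\sum_t\tilde Z_t\Big)^2|\phi\rangle\,\Phi\Big\rangle+\langle\phi,R\phi\rangle.\tag{6.4}$$
Let $\bar Z=\frac1r\sum_tZ_t$. Since $JJ^*\le1$,
$$\Big(\frac1r\sum_t\tilde Z_t\Big)^2=\big(J^*(\bar Z\otimes1)J\big)^2\le J^*(\bar Z^2\otimes1)J.$$
The first term on the right of (6.4) is therefore at most $\langle\phi,\mathcal L^*(T)\phi\rangle$, where
$$T=\operatorname{tr}_{B^{\otimes r}}\big((1\otimes\sigma_{rl})\bar Z^2\big)\ge0.$$
This operator has finite rank.

Finally, let $Z^{ab}=\langle e_a|Z|e_b\rangle$ for an orthonormal basis $(e_a)$ of $V$. Then
$$\operatorname{tr}T=\frac1{r^2}\sum_{t,t'}\sum_{a,b}\langle\Phi,(Z^{ab})_t^*(Z^{ab})_{t'}\Phi\rangle.$$
For $t=t'$ the inner sum equals $\beta(Z)$. For $t\ne t'$ its modulus is at most $\kappa(Z)$, by Lemma 6.2. This proves part 2. ∎

## 7 Proof of Theorem 3.1

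We prove a stronger statement which allows conditioning on a small fraction of the particles. Constants in this section depend only on $d$.

**Proposition 7.1.** *There is $\epsilon_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$, and let $\psi$ be a normalized polynomial network of size $M\ge2$ with $\log M\le\epsilon^{4d+8}n$. Sample $x\sim|\psi|^2$, and let $0\le j\le\epsilon^2n$. Then, almost surely, the conditional density of $x_{j+1}$ given $x_1,\dots,x_j$ is within $L^1$-distance $O(\epsilon)$ of an $\epsilon$-smooth density.*

*Proof.* Fix $x_1,\dots,x_j$ and work with the normalized antisymmetric function of the other particles. Set
$$r=\lceil\epsilon^{-4d-4}\rceil,\qquad k=\lfloor\epsilon^2n/r\rfloor.$$
Since $\epsilon^{4d+8}n\ge\log2$, we have $k\ge\epsilon^{4d+6}n/4$ when $\epsilon_0$ is small. Hence
$$\frac{\log M}k\le4\epsilon^2,\qquad\frac\nu{\sqrt r}=O(\epsilon^2).$$

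*Choosing the block size.* Let $S$ be the von Neumann entropy. We have $S(\sigma_0)=0$, and Lemma 5.1 gives $S(\sigma_k)\le\log M+k\log n$. So some $l<k$ satisfies
$$S(\sigma_{l+1})-S(\sigma_l)\le\log n+4\epsilon^2.\tag{7.1}$$
We apply Section 6 with these $r$ and $l$. The number of free particles is $N=n-j-rl\ge(1-2\epsilon^2)n$.

The state $\omega$ is supported on the finite-dimensional space $\operatorname{ran}\sigma_1\otimes\operatorname{ran}\sigma$. From here on $i,j$ index the eigenvectors of $\sigma$, and we write $\omega=\sum_{ij}\omega_{ij}\otimes|i\rangle\langle j|$.

Relative entropy is at most the sandwiched Rényi divergence of order two [15, Theorems 5 and 7]. That is, for a state $\omega$ and a positive definite matrix $G$,
$$\operatorname{tr}\omega(\log\omega-\log G)\le\log\|G^{-1/4}\omega G^{-1/4}\|_2^2.$$
For $G=1\otimes\sigma$ the left side is $S(\sigma)-S(\omega)$. So (7.1) gives
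$$\sum_{ij}\frac{\|\omega_{ij}\|_2^2}{\sqrt{\lambda_i\lambda_j}}\ge\frac{e^{-4\epsilon^2}}n.\tag{7.2}$$

*Choosing the test.* First take $Z_{ij}=\omega_{ij}/\lambda_j$. Then $\operatorname{tr}(\omega Z)$ and $\beta(Z)$ both equal $\sum_{ij}\|\omega_{ij}\|_2^2/\lambda_j$, so Proposition 6.1(1) yields
$$\sum_{ij}\frac{\|\omega_{ij}\|_2^2}{\lambda_j}\le\frac\nu N.\tag{7.3}$$
Since $\omega$ is Hermitian, the same holds with $\lambda_i$ in the denominator.

Call $(i,j)$ *close* if $1/r\le\lambda_i/\lambda_j\le r$. By (7.3), the pairs which are not close contribute at most $2\nu/(N\sqrt r)$ to (7.2). Therefore
$$Q:=\sum_{(i,j)\text{ close}}\frac{\|\omega_{ij}\|_2^2}{\sqrt{\lambda_i\lambda_j}}\ge\frac{1-O(\epsilon^2)}n>0.$$
Now define a Hermitian test by $Z_{ij}=\omega_{ij}/(Q\sqrt{\lambda_i\lambda_j})$ for close pairs, and $Z_{ij}=0$ otherwise. It satisfies
$$\operatorname{tr}(\omega Z)=1,\qquad\kappa(Z)=1/Q,\qquad\beta(Z)\le\sqrt r/Q.$$

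*Near equality in the Pauli inequality.* Apply Proposition 6.1(2), and put $A=\mathcal L^*(T)/N$. With Lemma 5.2 we get
$$\gamma[\Phi']\le A+\frac RN,\qquad\operatorname{tr}A\le\frac{\alpha^{-2d}(1+r^{-1/2})}{QN}\le1+O(\epsilon^2),\qquad\frac{\operatorname{tr}R}N=O(\epsilon^2).\tag{7.4}$$
By (6.1), $\langle\Phi,\Phi'\rangle=1$. Taking traces in (7.4) then gives
$$0\le\|\Phi'-\Phi\|^2=\|\Phi'\|^2-1\le O(\epsilon^2).$$
It follows that $\|\gamma[\Phi']-\Gamma_1\|_1=O(\epsilon)$. It also follows that the positive operator $A+R/N-\gamma[\Phi']$ has trace $O(\epsilon^2)$. Hence
$$\|\Gamma_1-A\|_1=O(\epsilon).$$
By Lemma 5.2, the density of $A$ is an $\epsilon$-smooth density multiplied by $\operatorname{tr}A=1+O(\epsilon)$. The density of $\Gamma_1$ is the conditional density in the statement. ∎

*Proof of Theorem 3.1.* By enlarging $C_d$ we may assume $\epsilon\le\epsilon_0$. Take $K=\lceil\mathcal E(\psi)/\epsilon^2\rceil$. By Lemma 4.1, the function $\varphi=P_K\psi/\|P_K\psi\|$ is within $2\epsilon$ of $\psi$, so $\|p_\psi-p_\varphi\|_{L^1}\le4\epsilon$. By (3.1), Proposition 7.1 applies to $\varphi$ with $j=0$. ∎

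The conditional statement also gives a tail bound. For a function $U$ on $\mathbb R^d$, write $\bar U(x)=\frac1n\sum_iU(x_i)$.

**Corollary 7.2.** *Let $U$ be real, $\ell\mathbb Z^d$-periodic and of mean zero, with $|U|\le1$ and $\ell\le\epsilon^2$. Under the hypotheses of Theorem 3.1, $|\langle\psi,\bar U\psi\rangle|\le C_d'\epsilon$. Under the hypotheses of Proposition 7.1, for all $t>0$,*
$$\mathbb P_{x\sim|\psi|^2}\big(|\bar U(x)|\ge C_d'\epsilon+t\big)\le2e^{-\epsilon^2t^2n/2}.$$

*Proof.* An $\epsilon$-smooth density $p$ satisfies $\|p-p(\cdot+h)\|_{L^1}\le|h|/\epsilon$. Averaging over $h\in[0,\ell]^d$ gives $|\int Up|\le\sqrt d\,\epsilon$. This proves the first claim.

In the second setting it gives $|\mathbb E[U(x_{j+1})\mid x_1,\dots,x_j]|\le C_d'\epsilon$ for all $j<j_0=\lceil\epsilon^2n\rceil$. Applying Hoeffding's lemma successively, we obtain
$$\mathbb E\exp\Big(\pm t\sum_{i\le j_0}U(x_i)\Big)\le\exp\big(j_0(C_d'\epsilon t+t^2/2)\big).$$
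By exchangeability this holds for every set of $j_0$ particles. The average of these partial sums is $j_0\bar U$, so Jensen's inequality gives the same bound for $\mathbb E e^{\pm tj_0\bar U}$. Markov's inequality finishes the proof. ∎

## 8 Proof of Theorem 3.2

Constants may now depend on $d,g,U$. The following facts about the true ground state are proved in Appendix A.

**Lemma 8.1.** *There are $b,\theta,C>0$ such that, for large $n$ and every normalized ground state $\Psi$ of $H$,*
$$0\le E_n^0\le Cn,\qquad E_n\le E_n^0-4bn,\qquad\|1_{\{\bar U\ge-2b\}}\Psi\|\le2e^{-\theta bn}.$$

*Proof of Theorem 3.2.* Fix $\epsilon\le\epsilon_0$ with $C_d'\epsilon\|U\|_\infty\le b$, and let $L_0=\epsilon^{-2}$. After rescaling by $L$, the envelope is standard and the potential has period $1/L\le\epsilon^2$. We take $c\le\epsilon^{4d+8}/10$, and decrease it below as needed.

Suppose a normalized $\varphi$ satisfies
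$$\langle\varphi,H_0\varphi\rangle\le E_n^0+n\|U\|_\infty.\tag{8.1}$$
All terms of $H_0$ are nonnegative, so
$$\|\nabla\varphi\|^2=O(n),\qquad\||x|\varphi\|^2=O(n^{1+2/d}).\tag{8.2}$$
After rescaling, $\mathcal E(\varphi)=O(L^2n^3)$.

*Energy.* If $\psi$ violates (8.1), then $\langle\psi,H\psi\rangle\ge E_n^0$. Otherwise the left side of (3.1) is at most $3cn+O(\log n)$, and Corollary 7.2 gives $|\langle\psi,\bar U\psi\rangle|\le b$. In both cases
$$\langle\psi,H\psi\rangle\ge E_n^0-bn\ge E_n+3bn.$$
In the setting of Remark 3.6 the left side of (3.1) is at most $7cn$ for large $n$, so the same argument applies.

*Overlap.* The ground state satisfies (8.1). Work in rescaled coordinates and take $K=\lceil e^{5cn}\rceil$. Then
$$|\langle\Psi,\psi\rangle|\le\|\Psi-P_K\Psi\|+\|1_{\{\bar U\ge-2b\}}\Psi\|+\|1_{\{\bar U<-2b\}}P_K\psi\|.$$
The first term is $O(n^{3/2}e^{-3cn/2})$ by (4.1). The second is at most $2e^{-\theta bn}$ by Lemma 8.1.

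If $P_K\psi\ne0$, its normalization is a polynomial network of size $3e^{6cn}$. Apply Corollary 7.2 to $U/\|U\|_\infty$ with $t=b/\|U\|_\infty$. This bounds the third term by $\sqrt2\,e^{-\epsilon^2t^2n/4}$. For small $c$ and large $n$, the sum of the three terms is at most $e^{-cn}$. ∎

## 9 Proof of Theorem 3.3

Here we split all $n$ particles at once, with $\alpha=\epsilon=1/\sqrt2$. The factor $n!$ in the rank bound will cancel against a factor coming from the antisymmetry of the target.

Let $D=nd$, $G=\sqrt{\rho_n}$ and $\varphi=P_K\psi$. Define operators on $L^2(\mathbb R^D)$ by the kernels
$$\mathsf T(u,v)=\varphi\Big(\frac{u-v}{\sqrt2}\Big)G\Big(\frac{u+v}{\sqrt2}\Big),\qquad\mathsf C(u,v)=\Psi\Big(\frac{u-v}{\sqrt2}\Big).$$
The first kernel is $(J^{\otimes n}\varphi)(u,-v)$. Hence $\|\mathsf T\|_2\le1$, and Lemma 5.1 gives $\operatorname{rank}\mathsf T\le m(K+1)\,n!$. So
$$\|\mathsf T\|_1\le\sqrt{m(K+1)\,n!}.$$

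The second operator is convolution with an integrable function. By antisymmetry and (2.1), every $p\in\mathbb R^D$ satisfies
$$\Big|\int\Psi(x)e^{-ip\cdot x}dx\Big|=\frac{|\langle\mathcal A(1_{\Omega^n}e^{ip\cdot x}),\Psi\rangle|}{\sqrt{n!}}\le\sqrt{\frac{|\Omega|^n}{n!}}.$$
Its operator norm is therefore at most $2^{D/2}\sqrt{|\Omega|^n/n!}$.

Rotating the variables gives
$$\operatorname{tr}(\mathsf C^*\mathsf T)=\langle\Psi,\varphi\rangle\int G=(8\pi)^{D/4}\langle\Psi,\varphi\rangle.$$
Combining $|\operatorname{tr}(\mathsf C^*\mathsf T)|\le\|\mathsf C\|\,\|\mathsf T\|_1$ with (4.1), we obtain
$$|\langle\Psi,\psi\rangle|\le\sqrt{m(K+1)}\left(\frac{|\Omega|}{(2\pi)^{d/2}}\right)^{n/2}+\sqrt{\frac{\mathcal E(\Psi)}{K+1}}.$$
We may assume $\mathcal E(\Psi)<\infty$, and we always have $\mathcal E(\Psi)\ge nd\ge1$. Choose $K+1=\lceil16\,\mathcal E(\Psi)\rceil\le17\,\mathcal E(\Psi)$. The last term is then at most $1/4$, so the first is at least $1/4$. Rearranging proves the theorem. ∎

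## 10 Matching construction

*Proof of Theorem 3.4.* We use coherent states $|z\rangle=|z_1\rangle\otimes\cdots\otimes|z_n\rangle$ in $D=nd$ variables. Under the probability measure $|\langle z|\Psi\rangle|^2dz$,
$$\mathbb E|\operatorname{Re}z|^2=\tfrac14\||x|\Psi\|^2+\tfrac D4\le2DX^2,\qquad\mathbb E|\operatorname{Im}z|^2=\|\nabla\Psi\|^2+\tfrac D4\le2DP^2.$$
By Markov's inequality, the region
$$\mathcal R=\{z:|\operatorname{Re}z|\le2\sqrt D\,X/\eta,\ \ |\operatorname{Im}z|\le2\sqrt D\,P/\eta\}$$
has probability at least $1-\eta^2$. A ball of radius $a\sqrt D$ in $\mathbb R^D$ has volume at most $(2\pi e)^{D/2}a^D$, so $\int_{\mathcal R}dz\le(8eXP/\eta^2)^D$.

By (5.2), the map $h\mapsto\int h(z)|z\rangle\,dz$ is a contraction from $L^2(dz)$. Truncate the expansion of $\Psi$ to $\mathcal R$ and project onto antisymmetric functions. This shows that $\Psi$ is within $\eta$ of
$$\frac1{\sqrt{n!}}\int_{\mathcal R}\langle z|\Psi\rangle\,\mathcal A|z\rangle\,dz.$$
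Here $\|\mathcal A|z\rangle\|\le1$ by (2.1). By Cauchy–Schwarz, the total variation $\Lambda$ of the coefficient measure satisfies $\Lambda^2\le(8eXP/\eta^2)^D/n!$.

Sample $m_0=\lceil\Lambda^2/\eta^2\rceil$ points independently, with probability proportional to the modulus of the coefficient. The resulting unbiased estimator of the integral has mean squared error at most $\Lambda^2/m_0\le\eta^2$. So some combination $\psi_0$ of $m_0$ states $\mathcal A|z\rangle$ is within $2\eta$ of $\Psi$.

The function $e^{z\cdot x}$ depends on two real linear forms, so $\psi_0\in\mathcal C_{m_0,2}$. By Lemma 4.1, $P_K\psi_0$ is within $3\eta$ of $\Psi$ and is built from $m_0$ bivariate polynomials of degree at most $K$. Since Vandermonde matrices are invertible, such a polynomial in $(y_1,y_2)$ is a sum of univariate polynomials of degree at most $K$ in the forms $y_1+ty_2$, $t=0,\dots,K$.

It remains to pass to $\tanh$, for which we use the classical finite difference argument [16]. Choose $b$ with $\tanh^{(k)}(b)\ne0$ for all $0\le k\le K$. As $h\to0$,
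$$h^{-k}\sum_{t=0}^k(-1)^{k-t}\binom kt\tanh(b+thy)\longrightarrow y^k\tanh^{(k)}(b).$$
The left side is bounded by $C_k|y|^k$, so the convergence holds in Gaussian $L^2$. Every univariate polynomial of degree at most $K$ is thus a limit of combinations of $K+1$ neurons. Since $\mathcal A$ is bounded, a small enough $h$ adds an error of at most $\eta$. The total width is $(K+1)^2m_0$. For real $\Psi$, take real parts. ∎

*Proof of Corollary 3.5.* In part 1 the lower bound is Theorem 3.2. After rescaling by $L=n^{1/d}$, (8.2) allows $X=O(1)$ and $P=O(n^{1/d})$. Theorem 3.4 with $\eta=1/8$ then gives width $e^{O(n)}n^n/n!=e^{O(n)}$. A vector within distance $1/2$ of $\Psi$ has normalized overlap greater than $1/2$ with it.

In part 2 the orbitals are normalized and have disjoint supports of total measure at most $\delta^d$. We may take $X=\sqrt d$ and $P=O(n^{1/d}/\delta)$, so $\mathcal E=n^{O(1)}$. Theorems 3.3 and 3.4 give
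$$n^{-O(1)}\big(\sqrt{2\pi}/\delta\big)^{dn}\le m_*\le(C/\delta)^{dn}.\qquad∎$$

## 11 Conclusion

An antisymmetrized two-layer network with a broad Gaussian envelope cannot resolve the atoms of a crystal at subexponential width, whatever its weights and activation functions. Width $e^{\Theta(n)}$ is necessary and sufficient even when the ground state is one Slater determinant. Better control of the sign problem can therefore speed up the evaluation of this Ansatz, but cannot make it match Hartree–Fock at polynomial width.

Our results concern a layer that acts on the particle coordinates. They do not cover a Jastrow factor, or a layer that acts on learned features as in [3], and they give a reason to include such components. The constants in Theorems 3.1 and 3.2 are meaningful only asymptotically, and we have not optimized the exponent $4d+8$. Finding the best exponent is an open question.

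## Appendix A. The ground state responds to the lattice

*Proof of Lemma 8.1.* Clearly $H_0\ge0$. Place translates of a fixed smooth bump, with support of diameter less than $1/2$, at $n$ lattice points of $[0,\lceil n^{1/d}\rceil]^d$. Their Slater determinant has $H_0$-energy $O(n)$. This proves the first claim.

*Energy gain.* Let $\Psi_0$ be a normalized ground state of $H_0$. For small $t>0$ and $h\in[0,1]^d$, the map
$$\Xi_h(x)=x+h-t\nabla U(x+h)$$
is a diffeomorphism of $\mathbb R^d$. Let $D_h$ be its Jacobian determinant, and define a normalized antisymmetric function by
$$\Psi_h(\Xi_hx_1,\dots,\Xi_hx_n)=\Psi_0(x)\prod_iD_h(x_i)^{-1/2}.$$
We average each term of its energy over uniform $h$, using that $U$ and all its derivatives have mean zero.

The periodic potential contributes, per particle,
$$\int_{[0,1]^d}U(y-t\nabla U(y))\,dy=-t\int_{[0,1]^d}|\nabla U|^2+O(t^2).$$

Each particle moves a bounded distance. By (8.2) and Cauchy–Schwarz, the trap energy changes by $O(n^{1-1/d})$.

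For the kinetic energy, a change of variables shows that $\|\nabla_i\Psi_h\|$ is the $L^2$-norm of
$$(I-t\nabla^2U)^{-1}\big(\nabla_i\Psi_0-\tfrac12\Psi_0\nabla\log D_h(x_i)\big),$$
where derivatives of $U$ are evaluated at $x_i+h$. This vector equals
$$\nabla_i\Psi_0+t\big(\nabla^2U\,\nabla_i\Psi_0+\tfrac12\Psi_0\nabla\Delta U\big)+O(t^2)\big(|\nabla_i\Psi_0|+|\Psi_0|\big).$$
The term linear in $t$ averages to zero. So the averaged kinetic energy increases by $O(t^2n)$.

For the interaction, let $w(y)=e^{-|y|}/|y|$ and $y=x_i-x_j$. Then $\Xi_hx_i-\Xi_hx_j=y+t\zeta$, where $\zeta$ has mean zero in $h$ and $|\zeta|\le C\min(|y|,1)$. Within distance $\frac12\min(|y|,1)$ of $y$, the Hessian of $w$ is bounded by $C(1+|y|^{-2})w(y)$. Taylor's theorem gives
$$\mathbb E_h\,w(y+t\zeta)\le(1+Ct^2)\,w(y).$$
So the averaged interaction energy also increases by $O(t^2n)$.

Adding the four terms,
$$E_n\le E_n^0-tn\int_{[0,1]^d}|\nabla U|^2+Ct^2n+o(n).$$
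Since $U$ is not constant, a small fixed $t$ gives $E_n\le E_n^0-4bn$ for some $b>0$ and all large $n$.

*Concentration.* We use an Agmon estimate [17]. Choose $\theta>0$ with $\theta^2\|\nabla U\|_\infty^2=b/4$, and set
$$\Theta=\exp\big(\theta n(\bar U+3b)_+\big)-1.$$
This function is symmetric, bounded and Lipschitz, and $|\nabla\Theta|^2\le\frac{bn}4(\Theta+1)^2$. On its support $\bar U\ge-3b$. Using $H_0\ge E_n^0\ge E_n+4bn$ and then $H\Psi=E_n\Psi$, we get
$$bn\|\Theta\Psi\|^2\le\langle\Theta\Psi,(H-E_n)\Theta\Psi\rangle=\||\nabla\Theta|\Psi\|^2\le\frac{bn}4\big(\|\Theta\Psi\|+1\big)^2.$$
Thus $\|\Theta\Psi\|\le1$, and so $\|(\Theta+1)\Psi\|\le2$. On the set $\{\bar U\ge-2b\}$ we have $\Theta+1\ge e^{\theta bn}$, which proves the last claim. ∎
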